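\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\mapS}{\bar{\mathrm{S}}}
\newcommand{\mapR}{\mathrm{R}}
\newcommand{\OL}{O_{\mathrm{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{How close can Block Online EM get to maximum likelihood?\\
Minimax rates over deterministic block sizes and scalar weights}
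\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Block Online EM algorithm of Le Corff and Fort reads $T$ observations once,
block by block, and averages the block statistics. We determine how close its
output $\widetilde\theta$ can be to the batch maximum likelihood estimator
$\widehat\theta_T$ when the block sizes and the averaging weights are arbitrary
deterministic numbers, negative weights included. The loss is
$T^2\,\E|\widetilde\theta-\widehat\theta_T|^2$, in the worst case over a class
of possibly misspecified hidden Markov models. This class requires strongly
mixing kernels, geometrically mixing data, light-tailed statistics, an exact
E-step, a globally attracting fixed point, and an M-step with $r\ge2$ bounded
derivatives. The minimax loss is of order $T^{r/(3r-2)}$ if $T$ is known in
advance, and of order $T^{r/(2r-1)}$ if one sequence of blocks must serve for all
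$T$. The optimal blocks and weights are explicit and depend on the class only
through $r$. On three fixed analytic models, no weights improve on the limiting
exponents $1/3$ and $1/2$, and no nonnegative weights improve on $1/2$ and $2/3$.
\end{abstract}

\section{Introduction}

Each iteration of the Expectation Maximization (EM) algorithm \cite{dlr} for a
hidden Markov model (HMM) goes through all the data. The Block Online EM (BOEM)
algorithm of Le Corff and Fort \cite{lf,lfsupp} uses a new block of observations
at each iteration instead. Its averaged version weights the statistic of each
block by the length of that block. If the $j$-th block has length of order $j^a$
with $a>1$, the averaged estimator converges at rate $T^{-1/2}$, where $T$ is the
number of observations \cite[Theorem~5.2]{lf}. This rate is the same for every
$a>1$, so it gives no rule for choosing the blocks. That choice is studied by
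simulation in \cite[Section~4.1]{lfsupp}.

In this paper, block sizes and weights are compared through the distance between
the online estimator $\widetilde\theta$ and the maximum likelihood estimator
$\widehat\theta_T$ computed from the same data. Discarding $D$ observations moves
a regular estimator by about $\sqrt D/T$. The loss
$T^2\E|\widetilde\theta-\widehat\theta_T|^2$ can therefore be read as a number of
wasted observations. Under the assumptions of Section~\ref{sec:model}, we find
the order of its minimax value over all deterministic block sizes and all
deterministic real weights. The answer depends on the number $r$ of derivatives
of the M-step: it is $T^{r/(3r-2)}$ for a known horizon and $T^{r/(2r-1)}$
otherwise.

The closest earlier results concern averaged stochastic gradient methods
\cite{pj} with independent data. Their root mean squared error is bounded by the
efficient term plus a remainder. This remainder is $O(T^{-2/3})$ in \cite{mb};
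see \cite{gp} for a refined bound on the mean squared error. It is $O(T^{-3/4})$
for a variance reduced method in \cite{root}. The same order is obtained in
\cite{rr}, where it is described as the best known, by Richardson--Romberg
extrapolation in the step size \cite{ddb}, for a known horizon and an objective
with four derivatives. For BOEM with dependent data and a known horizon, our
bounds give the remainder $O(T^{-11/14})$ at the corresponding smoothness $r=3$,
and the exponent tends to $5/6$ as $r$ grows. Lower bounds for the Gaussian
approximation of the uniform average with polynomial step sizes are proved in
\cite{bns}, where the bias due to curvature also plays a central role. The lower
bounds below put no condition on the growth or regularity of the blocks, or on
the signs and sizes of the weights.

Cancelling powers of $1/\tau$ by combining several sample sizes $\tau$ is the
idea of the generalized jackknife \cite{sgo} and of Richardson extrapolation.
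Here the extrapolation is carried out on short blocks which contain a vanishing
fraction of the data, and its result corrects the long blocks. The lower bound
shows that the cost of this calibration cannot be reduced.

Section~\ref{sec:model} introduces the algorithm and the assumptions.
Section~\ref{sec:results} states the results and describes the optimal designs.
Section~\ref{sec:hmm} derives moment expansions for block statistics from the
forgetting bound of \cite{lfsupp}. The main proofs are in
Section~\ref{sec:proofs}; the proof of the lower bounds, in
Section~\ref{sec:lower}, can be read independently.

\section{Model and assumptions}
\label{sec:model}

\subsection{The weighted BOEM algorithm}

The parameter set is $\Theta\subset\Rset^{d_\theta}$. The hidden chain has
transition density $m_\theta(x,x')$ with respect to a finite measure $\lambda$,
and the emission density is $g_\theta(x,y)$. The observations
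$\{Y_t\}_{t\in\mathbb Z}$ need not follow the model. As in \cite{lf}, the
complete data form a curved exponential family:
\[
\log m_\theta(x,x')+\log g_\theta(x',y)
=\phi(\theta)+\langle S(x,x',y),\psi(\theta)\rangle\;,
\]
where $S$ and $\psi$ take values in $\Rset^d$. For $s\in\Rset^d$, let
$\bar\theta(s)$ be a measurably chosen maximizer of
$\phi+\langle s,\psi\rangle$ over $\Theta$.

Fix a distribution $\chi$ on the state space. For integers $a,b\ge0$, let
$\Phi_t^{a,b}(\theta)$ be the conditional expectation of $S(X_{t-1},X_t,Y_t)$
given $Y_{t-a:t+b}$, in the model with parameter $\theta$ started from
$X_{t-a-1}\sim\chi$. Under H2 below, this definition extends to infinite $a$ or
$b$ by taking limits. Set
\[
\mapS(\theta)\eqdef\E\big[\Phi_0^{\infty,\infty}(\theta)\big]\;,\qquad
\mapR\eqdef\bar\theta\circ\mapS\;.
\]
The map $\mapR$ is the limiting EM map of \cite{lf}.

A \emph{design} of length $T$ consists of deterministic positive integers
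$\tau_1,\dots,\tau_N$ and deterministic real numbers $\omega_1,\dots,\omega_N$
with $\sum_j\tau_j=\sum_j\omega_j=T$. The number $N$ is free. Let
$T_j\eqdef\tau_1+\dots+\tau_j$ and $B_j\eqdef\{T_{j-1}+1,\dots,T_j\}$. For
$t\in B_j$, set $a(t)\eqdef t-T_{j-1}-1$ and $b(t)\eqdef T_j-t$. Starting from
$\theta_0\in\Theta$, the algorithm computes
\begin{equation}\label{eq:algo}
s_j\eqdef\frac1{\tau_j}\sum_{t\in B_j}\Phi_t^{a(t),b(t)}(\theta_{j-1})\;,\qquad
\theta_j\eqdef\bar\theta(s_j)\;,
\end{equation}
and returns
\[
\widetilde\theta\eqdef\bar\theta(\Sigma)\;,\qquad
\Sigma\eqdef\frac1T\sum_{j=1}^N\omega_js_j\;.
\]
The recursion \eqref{eq:algo} is BOEM with an exact E-step, and the choice
$\omega_j=\tau_j$ gives its averaged version. Let $\widehat\theta_T$ be a
measurable maximizer over $\Theta$ of the likelihood of $Y_{1:T}$ when
$X_0\sim\chi$.

\subsection{Assumptions}

Fix an integer $r\ge2$ and a constant $L\ge2$, and set $\rho\eqdef1-1/L$.

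\begin{itemize}
\item[\bf H1] The dimensions $d$ and $d_\theta$ are at most $L$. The set $\Theta$
is compact and convex, has diameter at most $L$, and contains the ball of radius
$1/L$ around a point $\theta_\star$. The function $\phi$ is continuous, and
$\psi$ has continuous derivatives of orders $1,\dots,r+1$ bounded by $L$.
\item[\bf H2] There exists $\sigma_->0$ such that
$\sigma_-\le m_\theta(x,x')\le L\sigma_-$ for all $\theta,x,x'$.
\item[\bf H3] The function $S^*(y)\eqdef\sup_{x,x'}|S(x,x',y)|$ satisfies
$\|S^*(Y_0)\|_p\le Lp$ for all $p\ge1$.
\item[\bf H4] The sequence $\{Y_t\}$ is stationary, and its $\alpha$-mixing
coefficients satisfy $\alpha(k)\le L\rho^k$.
\item[\bf H5]
\begin{enumerate}[(a)]
\item On the closed $1/L$-neighborhood of $\mapS(\Theta)$, the maximizer
$\bar\theta(s)$ is unique and has continuous derivatives of orders $1,\dots,r$
bounded by $L$.
\item For all $\theta\in\Theta$ and $k\ge1$, the $k$-th iterate of $\mapR$
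satisfies $|\mapR^k(\theta)-\theta_\star|\le L\rho^k|\theta-\theta_\star|$.
\end{enumerate}
\end{itemize}

Assumptions H2 and H4 are quantitative forms of conditions in \cite{lfsupp},
while H1 and H3 ask for more smoothness and more moments. For $r=2$, H5 is a
global version of the local condition H7 of \cite{lfsupp}. If $\bar\theta$ is
unique and $C^r$ near $\mapS(\theta_\star)$, and $\theta_\star$ is an interior
fixed point at which $\nabla\mapR$ has spectral radius less than one, then H5
holds for some $L$ once $\Theta$ is replaced by a small ellipsoid on which
$\mapR$ is a contraction.

An \emph{instance} $\M$ consists of a model, a law for the observations, a
distribution $\chi$ and an initial value $\theta_0$. Let $\cM_r(L)$ be the class
of instances satisfying H1--5. The loss of a design on a class $\cM$ is
\[
\cD(\cM)\eqdef\sup_{\M\in\cM}\;T^2\,\E\big|\widetilde\theta-\widehat\theta_T\big|^2\;.
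\]

\section{Optimal rates for the weighted BOEM algorithm}
\label{sec:results}

\subsection{Main results}

In Theorems~\ref{th:horizon} and~\ref{th:anytime}, $L$ is at least a constant
$L_0(r)$, and $c,C$ are positive constants depending only on $r$ and $L$.

\begin{theorem}\label{th:horizon}
Let $r\ge2$ and $T\ge1$.
\begin{enumerate}[(i)]
\item Every design of length $T$ satisfies
$\cD(\cM_r(L))\ge c\,T^{r/(3r-2)}$.
\item There exists a design of length $T$, depending only on $r$ and $T$, such
that $\cD(\cM_r(L))\le C\,T^{r/(3r-2)}$.
\end{enumerate}
\end{theorem}

A \emph{sequential design} is one infinite sequence $\{\tau_j\}_{j\ge1}$ together
with, for each $N$, weights $\omega_{N,1},\dots,\omega_{N,N}$ of sum $T_N$. Its
loss after $N$ blocks is denoted by $\cD_N$.

\begin{theorem}\label{th:anytime}
Let $r\ge2$.
\begin{enumerate}[(i)]
\item Every sequential design satisfies
$\cD_N(\cM_r(L))\ge c\,T_N^{r/(2r-1)}$ for infinitely many $N$.
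\item There exists a sequential design, depending only on $r$, such that
$\cD_N(\cM_r(L))\le C\,T_N^{r/(2r-1)}$ for all $N$.
\end{enumerate}
\end{theorem}

The next result limits what further smoothness can bring. It also shows that the
gain obtained for $r\ge3$ requires negative weights.

\begin{theorem}\label{th:analytic}
There exist $c>0$ and a set $\cM_\star$ of three instances, real analytic in
$\theta$ and contained for every $r$ in some $\cM_r(L)$, with the following
properties.
\begin{enumerate}[(i)]
\item Every design satisfies $\cD(\cM_\star)\ge cT^{1/3}$. Every sequential
design satisfies $\cD_N(\cM_\star)\ge cT_N^{1/2}$ for infinitely many $N$.
\item If all the weights are nonnegative, these bounds hold with $T^{1/2}$ and
$T_N^{2/3}$ respectively.
\end{enumerate}
\end{theorem}

Taking $r$ large in Theorems~\ref{th:horizon} and~\ref{th:anytime} shows that the
exponents in (i) cannot be increased. The rates in (ii) are attained by the
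designs for $r=2$, in which $\omega_j=\tau_j$.

\begin{corollary}\label{cor:rmse}
Assume H1--5. The limit
$v\eqdef\lim_TT\,\E|\widehat\theta_T-\theta_\star|^2$ exists, and the design of
Theorem~\ref{th:horizon}(ii) satisfies
\[
\big\|\widetilde\theta-\theta_\star\big\|_2\le\sqrt{v/T}+C\,T^{-(5r-4)/(6r-4)}\;.
\]
\end{corollary}

\begin{remark}
The lower bounds hold even when $\theta_0=\theta_\star$, and for any rule used to
restart the filter in each block. The instances used to prove them are
misspecified, as \cite{lf} allows; no lower bound is claimed for the well
specified subclass, or for the remainder in Corollary~\ref{cor:rmse}. Procedures
with data-dependent weights, and procedures which modify \eqref{eq:algo}, such as
Newton corrections, are outside the scope of these results.
\end{remark}

\subsection{The optimal designs}
\label{sec:designs}

With the conventions $\tau_0\eqdef1$ and $\tau_j\eqdef\omega_j\eqdef0$ for $j>N$,
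define
\begin{equation}\label{eq:functionals}
\cW\eqdef\sum_{j=1}^N\frac{(\omega_j-\tau_j)^2}{\tau_j}\;,\quad
\cE\eqdef\sum_{j=1}^N\big(\sqrt{\tau_{j+1}}-\sqrt{\tau_j}\big)^2\;,\quad
\cV\eqdef\sum_{j=1}^N\Big|\log\frac{\tau_j}{\tau_{j-1}}\Big|\;.
\end{equation}
The last term of $\cE$ is $\tau_N$. The upper bounds are consequences of the
following estimate.

\begin{proposition}\label{prop:upper}
Assume that, for some $A\ge1$,
\begin{equation}\label{eq:tempered}
\tau_i\le A(1+|i-j|)^A\tau_j\quad(0\le i,j\le N)\;,\qquad
|\omega_j|\le A\tau_j\quad(1\le j\le N)\;.
\end{equation}
Then, with $C$ depending only on $r$, $L$ and $A$,
\[
\sqrt{\cD(\cM_r(L))}\le C\bigg\{\sqrt{\cW+\cE+N}+\cV+\sum_{j=1}^N\tau_j^{1-r/2}
+\sum_{1\le k<r/2}\Big|\sum_{j=1}^N\omega_j\tau_j^{-k}\Big|\bigg\}\;.
\]
\end{proposition}

For example, $r=2$ and $\omega_j=\tau_j=j^2$ give $\cD_N\le CT_N^{2/3}$. By
Theorem~\ref{th:analytic}(ii), the averaged BOEM of \cite{lf} with $a=2$ is thus
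rate optimal among sequential designs with nonnegative weights.

Let $J\eqdef\lceil r/2\rceil$. For an integer $K\ge1$, set $n\eqdef K^{r-1}$. A
\emph{calibration stage at scale $K$} consists of $J$ successive runs, the $i$-th
of which has $n$ blocks of length $iK$.

\paragraph{Known horizon.}
For large $T$, take $K\eqdef\lfloor T^{1/(3r-2)}\rfloor$. Start with blocks of
lengths $1,2,\dots,K$, followed by a calibration stage at scale $K$. Finish with
$2n$ blocks of lengths $\kappa\min(i,2n+1-i)^2$, $1\le i\le2n$. The real number
$\kappa$ is chosen so that the total length is $T$, and the lengths are rounded
up or down so as to preserve their sum. The first two parts use $O(K^r)$
observations and $T\sim n^3K$, so that $\kappa\sim3K/2$.

\paragraph{Unknown horizon.}
For $K=1,2,4,8,\dots$ in turn, use a calibration stage at scale $K$ followed by
$2n$ blocks of lengths $K\min(i,2n+1-i)$, $1\le i\le2n$.

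\paragraph{Weights.}
Let $K$ be the scale of the last completed calibration stage. Set
$\omega_j\eqdef\tau_j-Kw_i$ if block $j$ belongs to the $i$-th run of this stage,
and $\omega_j\eqdef\tau_j$ otherwise. Here $w_1,\dots,w_J$ solve the Vandermonde
system
\begin{equation}\label{eq:vandermonde}
\sum_{i=1}^Jw_i=0\;,\qquad
\sum_{i=1}^Jw_i\,i^{-k}=K^{k-r}\sum_{j=1}^N\tau_j^{1-k}\quad(1\le k\le J-1)\;.
\end{equation}
Only $O(r)$ running sums of statistics have to be stored. For $r\in\{3,4\}$, if
$\bar s^{(1)}$ and $\bar s^{(2)}$ are the means of the statistics over the two
runs,
\[
\Sigma=\frac1T\sum_{j=1}^N\tau_js_j-\frac{2NK}{T}\big(\bar s^{(1)}-\bar s^{(2)}\big)\;.
\]

Informally, three costs are balanced. With about $n$ long blocks, the lag of the
recursion costs $T/n^2$ if the lengths can decrease before the horizon, and $T/n$
if they cannot. Calibration at scale $K$ costs $nK$. The part of the bias which
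is not polynomial in $1/\tau$ costs $n^2K^{2-r}$.

\section{General results on block statistics}
\label{sec:hmm}

H1--5 are assumed in this section and in Sections~\ref{sec:proofprop}
and~\ref{sec:upper}. The constants $C<\infty$ and $\varrho\in(0,1)$ may change
from line to line. They depend only on $r$, $L$, $A$ and the order of the moments
or cumulants involved. We write $Z=\OL(u)$ if $\|Z\|_p\le C_pu$ for every
$p\ge1$, and $|\cdot|_k$ denotes the norm of $C^k(\Theta)$.

\subsection{Forgetting and cumulants}

Two published estimates are used. By \cite[Proposition~3.3 and
Remark~3.4]{lfsupp}, H2 implies that, for $a'\ge a$ and $b'\ge b$,
\begin{equation}\label{eq:forget}
\big|\Phi_t^{a',b'}-\Phi_t^{a,b}\big|_0\le C(\rho^a+\rho^b)S^*(Y_t)\;.
\end{equation}
By Davydov's inequality \cite{davydov}, if $Z$ is a function of
$\{Y_u\}_{u\le t}$ and $Z'$ is a function of $\{Y_u\}_{u\ge t+k}$, then
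\begin{equation}\label{eq:davydov}
|\mathrm{Cov}(Z,Z')|\le C\alpha(k)^{1/2}\|Z\|_4\|Z'\|_4\;.
\end{equation}

\begin{lemma}\label{lem:forget}
For all $a,b\in\{0,1,\dots,\infty\}$ and $k\ge0$,
\[
|\Phi_t^{a,b}|_r=\OL(1)\;,\qquad
\big|\Phi_t^{a,b}-\Phi_t^{a\wedge k,b\wedge k}\big|_r=\OL(\varrho^k)\;.
\]
In particular $|\mapS|_r\le C$, and $\mapS$ may be differentiated $r$ times under
the expectation.
\end{lemma}

\begin{proof}
Set $\Delta_0\eqdef\Phi_t^{0,0}$ and
$\Delta_k\eqdef\Phi_t^{a\wedge k,b\wedge k}-\Phi_t^{a\wedge(k-1),b\wedge(k-1)}$
for $k\ge1$. By \eqref{eq:forget}, $|\Delta_k|_0\le C\rho^kS^*(Y_t)$. On a finite
window, the conditional law of the states has a density proportional to
$\exp\langle\psi(\theta),\sum_uS(x_{u-1},x_u,Y_u)\rangle$ with respect to a
finite measure which does not depend on $\theta$. Differentiation gives
\[
|\Delta_k|_{r+1}\le C\Big(1+\sum_{|u-t|\le k}S^*(Y_u)\Big)^{r+2}\;.
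\]
The interpolation inequality $|f|_r\le C|f|_0^{1/(r+1)}|f|_{r+1}^{r/(r+1)}$
holds uniformly over the convex sets allowed by H1. With H3, it yields
$|\Delta_k|_r=\OL(\varrho^k)$. Both claims follow by summing over $k$.
\end{proof}

A family $\{\zeta_t\}$ of real random variables is called \emph{local} if
$\zeta_t=\OL(1)$ and if, for every $k\ge0$, $\zeta_t$ differs by $\OL(\varrho^k)$
from a function of $Y_{t-k:t+k}$. By Lemma~\ref{lem:forget}, for fixed $\theta$,
the coordinates of $\Phi_t^{a(t),b(t)}(\theta)$, of
$\Phi_t^{\infty,\infty}(\theta)$ and of their derivatives up to order $r$ are
local.

\begin{lemma}\label{lem:cum}
For local families $\zeta,\zeta^1,\dots,\zeta^m$ and real numbers $c_t$,
\[
|\mathrm{cum}(\zeta^1_{t_1},\dots,\zeta^m_{t_m})|\le C\varrho^{\max_lt_l-\min_lt_l}\;,\qquad
\sum_tc_t(\zeta_t-\E\zeta_t)=\OL\Big(\big(\textstyle\sum_tc_t^2\big)^{1/2}\Big)\;.
\]
\end{lemma}

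\begin{proof}
Split the ordered times at their largest gap, whose length $g$ is at least
$(\max_lt_l-\min_lt_l)/m$. Replace each variable by its approximation of radius
$\lfloor g/3\rfloor$. By \eqref{eq:davydov} and H\"older's inequality, every
joint moment factorizes across the gap up to an error $C\varrho^g$. The joint
cumulant of two independent groups is zero, which proves the first claim. It
follows that the cumulant of order $m\ge2$ of $\sum_tc_t\zeta_t$ is bounded by
$C\sum_t|c_t|^m\le C(\sum_tc_t^2)^{m/2}$. Expressing even moments in terms of
cumulants gives the second claim.
\end{proof}

\subsection{Moments of the block errors}

Define the error of block $j$ by
\[
\epsilon_j(\theta)\eqdef\frac1{\tau_j}\sum_{t\in B_j}\Phi_t^{a(t),b(t)}(\theta)-\mapS(\theta)\;.
\]
Let $e_j$ be the vector of all partial derivatives of $\epsilon_j$ at
$\theta_\star$ of orders $0,\dots,r-2$. It is a function of the observations in
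$B_j$. Set $e_j\eqdef0$ for $j\le0$. For coordinate labels
$\nu=(\nu_1,\dots,\nu_m)$ and nonnegative lags $\bk=(k_1,\dots,k_m)$, write
\[
|\bk|\eqdef\max_lk_l\;,\qquad e_j^{\nu,\bk}\eqdef\prod_{l=1}^me_{j-k_l}^{\nu_l}\;.
\]

\begin{lemma}\label{lem:block}
\begin{enumerate}[(i)]
\item $|\epsilon_j|_{r-1}=\OL(\tau_j^{-1/2})$.
\item Let $1\le m\le r-1$. For each $(\nu,\bk)$ there exists a polynomial
$\pi_{\nu,\bk}$ of degree at most $m$, with no constant term and with
coefficients bounded by $C$, such that for every design and every $j>|\bk|$,
\[
\big|\E e_j^{\nu,\bk}-\pi_{\nu,\bk}(\tau_{j-k_1}^{-1},\dots,\tau_{j-k_m}^{-1})\big|
\le C\varrho^{\underline\tau}\;,\qquad
\underline\tau\eqdef\min_{j-|\bk|\le i\le j}\tau_i\;.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} By Lemma~\ref{lem:forget}, each derivative of $\tau_j\epsilon_j$ of
order at most $r$ has an expectation bounded by
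$C\sum_{t\in B_j}\varrho^{a(t)\wedge b(t)}\le C$. By Lemma~\ref{lem:cum}, this
derivative is $\OL(\sqrt{\tau_j})$ at every $\theta$. Integrate its $p$-th moment
over $\Theta$, and use the Sobolev embedding of $W^{r,p}(\Theta)$ into
$C^{r-1}(\Theta)$ for $p>d_\theta$.

\textit{(ii)} We first show that, for $i_1,\dots,i_m$ between $j-|\bk|$ and $j$,
\begin{equation}\label{eq:affine}
\mathrm{cum}(\tau_{i_1}e_{i_1}^{\nu_1},\dots,\tau_{i_m}e_{i_m}^{\nu_m})
=c'\tau_{i_1}+c''+O(\varrho^{\underline\tau})\;.
\end{equation}
Here $c'$ and $c''$ are bounded and depend only on the instance, on $\nu$ and on
the differences $i_l-i_1$. Moreover, $c'=0$ unless $m\ge2$ and all the $i_l$ are
equal. By multilinearity, the left-hand side is a sum, over tuples
$(t_1,\dots,t_m)\in B_{i_1}\times\dots\times B_{i_m}$, of cumulants of local
variables. These decay geometrically in the diameter of the tuple.

Suppose first that all the blocks coincide and have length $\tau$. Write each
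summand as its stationary version, in which $a(t_l)$ and $b(t_l)$ are replaced by
$\infty$, plus a correction. The stationary version is translation invariant, and
it vanishes if $m=1$. A tuple of diameter $g$ has $(\tau-g)_+$ translates in the
block. Hence the stationary versions sum to an affine function of $\tau$, up to
$O(\varrho^\tau)$. By Lemmas~\ref{lem:forget} and~\ref{lem:cum}, the correction
decays geometrically both in the diameter of the tuple and in its distance to the
endpoints of the block. Up to $O(\varrho^\tau)$, we may therefore keep only the
tuples lying within $\tau/4$ of one endpoint. For these tuples,
Lemma~\ref{lem:forget} allows us to send the other endpoint to infinity, again
with a total error $O(\varrho^\tau)$. What remains are partial sums of two
absolutely convergent series which do not depend on $\tau$, and whose tails are
$O(\varrho^\tau)$.

If the indices take exactly two consecutive values, every tuple straddles the
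common boundary of two blocks. The same argument applies to the tuples within
$\underline\tau/4$ of this boundary, and gives \eqref{eq:affine} with $c'=0$. In
all other cases, every tuple straddles an entire intermediate block, and the sum
is $O(\varrho^{\underline\tau})$. This proves \eqref{eq:affine}.

After division by $\tau_{i_1}\cdots\tau_{i_m}$, the main term of
\eqref{eq:affine} is a polynomial in the $\tau_{i_l}^{-1}$ of degree at most $m$
with no constant term. The formula expressing moments in terms of cumulants
gives (ii).
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{sec:proofprop}

Set $s_\star\eqdef\mapS(\theta_\star)$ and
$\Gamma\eqdef\nabla(\mapS\circ\bar\theta)(s_\star)$. By H5(b),
$\bar\theta(s_\star)=\theta_\star$ and $|\nabla\mapR(\theta_\star)^k|\le L\rho^k$.
Since
$\Gamma^k=\nabla\mapS(\theta_\star)\,\nabla\mapR(\theta_\star)^{k-1}\,\nabla\bar\theta(s_\star)$,
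we get $|\Gamma^k|\le C\rho^k$. The map $\mapR$ is Lipschitz on $\Theta$. Since
$\Theta$ is bounded, H5(a) also implies
\begin{equation}\label{eq:lip}
|\bar\theta(s)-\bar\theta(s')|\le C|s-s'|
\end{equation}
for every $s\in\Rset^d$ and every $s'$ within $1/(2L)$ of $\mapS(\Theta)$. Fix
$k_0$ such that $L\rho^{k_0}\le1/2$, and define
\[
\xi_t\eqdef\Phi_t^{\infty,\infty}(\theta_\star)-s_\star\;,\qquad
M_T\eqdef(I-\Gamma)^{-1}\sum_{t=1}^T\xi_t\;.
\]
We start with the batch estimator.

\begin{lemma}\label{lem:mle}
We have
$T(\widehat\theta_T-\theta_\star)=\nabla\bar\theta(s_\star)M_T+\OL(1)$ and, for
every design,
\[
T\|\widetilde\theta-\widehat\theta_T\|_2\le C+C\|T(\Sigma-s_\star)-M_T\|_2\;.
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be the error of the single block $\{1,\dots,T\}$, and let
$\widehat s\eqdef\mapS(\widehat\theta_T)+\epsilon(\widehat\theta_T)$. By the EM
inequality, $\widehat\theta_T$ maximizes $\phi+\langle\widehat s,\psi\rangle$.
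Thus $\widehat\theta_T=\bar\theta(\widehat s)$ when $|\epsilon|_0\le1/L$, and in
all cases $|\widehat\theta_T-\mapR(\widehat\theta_T)|\le C|\epsilon|_0$. The same
bound then holds with $\mapR^{k_0}$ in place of $\mapR$, and H5(b) gives
$|\widehat\theta_T-\theta_\star|+|\widehat s-s_\star|\le C|\epsilon|_0$. Taylor's
formula yields
\begin{align*}
\widehat s-s_\star&=\Gamma(\widehat s-s_\star)+\epsilon(\theta_\star)+O(|\epsilon|_1^2)\;,\\
\widehat\theta_T-\theta_\star&=\nabla\bar\theta(s_\star)(\widehat s-s_\star)+O(|\epsilon|_1^2)\;,
\end{align*}
both relations being trivial when $|\epsilon|_1$ is bounded away from zero. We
have $|\epsilon|_1^2=\OL(1/T)$ by Lemma~\ref{lem:block}(i), and
$T\epsilon(\theta_\star)=\sum_t\xi_t+\OL(1)$ by Lemma~\ref{lem:forget}. Therefore
$T(\widehat s-s_\star)=M_T+\OL(1)$, and the first claim follows. For the second,
apply \eqref{eq:lip} to $\Sigma$ and $\widehat s$ on the event
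$\{|\epsilon|_0\le1/(2L)\}$, whose complement has probability $O(T^{-2})$.
\end{proof}

We now expand the block statistics. A \emph{series of degree $m$} is a sequence
of the form
\[
Z_j=\sum_{\nu,\bk}c_{\nu,\bk}\,e_j^{\nu,\bk}\;,\qquad|c_{\nu,\bk}|\le C\varrho^{|\bk|}\;,
\]
where $\nu$ and $\bk$ have $m$ components and the coefficients depend only on the
instance. Under \eqref{eq:tempered}, Lemma~\ref{lem:block}(i) gives
\begin{equation}\label{eq:monomial}
e_j^{\nu,\bk}=\OL\big((1+|\bk|)^{Am/2}\tau_j^{-m/2}\big)\;,\qquad Z_j=\OL(\tau_j^{-m/2})\;.
\end{equation}
Since $\tau_0=1$, \eqref{eq:tempered} also implies $\varrho^j\le C\tau_j^{-r}$.

\begin{lemma}\label{lem:expansion}
Assume \eqref{eq:tempered}. There exist series $Z^{(m)}$ of degree $m$, with
$Z_j^{(1)}=\sum_{k=0}^{j-1}\Gamma^k\epsilon_{j-k}(\theta_\star)$, such that
\begin{equation}\label{eq:expansion}
s_j-s_\star=\sum_{m=1}^{r-1}Z_j^{(m)}+\OL(\tau_j^{-r/2})\;.
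\end{equation}
In addition, there exist vectors $\beta_k$, bounded by $C$ and depending only on
the instance, such that
\begin{equation}\label{eq:bias}
\Big|\sum_{m=1}^{r-1}\E Z_j^{(m)}-\sum_{1\le k<r/2}\beta_k\tau_j^{-k}\Big|
\le C\tau_j^{-r/2}+\frac C{\tau_j}\sum_{i=1}^j\varrho^{j-i}\Big|\log\frac{\tau_i}{\tau_{i-1}}\Big|\;.
\end{equation}
\end{lemma}

\begin{proof}
Set $x_j\eqdef s_j-s_\star$ and $x_0\eqdef0$. By \eqref{eq:lip},
$|\theta_j-\mapR(\theta_{j-1})|\le C|\epsilon_j|_0$. Hence, for $j\ge k_0$,
\[
|\theta_j-\theta_\star|\le\tfrac12|\theta_{j-k_0}-\theta_\star|+C\sum_{j-k_0<i\le j}|\epsilon_i|_0\;.
\]
By iteration,
$|\theta_j-\theta_\star|\le C\varrho^j+C\sum_{i\le j}\varrho^{j-i}|\epsilon_i|_0$.
With Lemma~\ref{lem:block}(i) and \eqref{eq:tempered}, this gives
$x_j=\OL(\tau_j^{-1/2})$.

For $j\ge2$, we have $s_j=(\mapS+\epsilon_j)\circ\bar\theta(s_{j-1})$. Expand
$\mapS\circ\bar\theta$ at $s_\star$ to degree $r-1$, and
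$\epsilon_j\circ\bar\theta$ to degree $r-2$. This yields
\[
x_j=\Gamma x_{j-1}+\epsilon_j(\theta_\star)+Q(x_{j-1},e_j)
+O\big(|x_{j-1}|^r+|\epsilon_j|_{r-1}|x_{j-1}|^{r-1}\big)\;,
\]
where $Q$ is a polynomial with bounded coefficients whose monomials have degrees
between $2$ and $r-1$. The relation remains true when $|x_{j-1}|>1/L$, because
the remainder then dominates every other term. The remainder is
$\OL(\tau_j^{-r/2})$. In this last form the relation also holds for $j=1$, since
$\tau_1\le C$. Solving the recursion,
\begin{equation}\label{eq:duhamel}
x_j=Z_j^{(1)}+\sum_{k=0}^{j-1}\Gamma^kQ(x_{j-k-1},e_{j-k})+\OL(\tau_j^{-r/2})\;.
\end{equation}

Products of series are series, and their degrees add. Shifts and convolution
with $\{\Gamma^k\}$ preserve the set of series of a given degree. Suppose that,
for some $0\le m\le r-2$, $x_j$ is a sum of series of degrees $1,\dots,m$ up to
$\OL(\tau_j^{-(m+1)/2})$. This is true for $m=0$. Substitute this expansion in
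the right-hand side of \eqref{eq:duhamel}. Since $Q$ has no monomial of degree
less than two, the resulting error is $\OL(\tau_j^{-(m+2)/2})$. By
\eqref{eq:monomial}, the series of degrees larger than $m+1$ satisfy the same
bound. The property therefore holds for $m+1$, and \eqref{eq:expansion} follows
by induction.

To prove \eqref{eq:bias}, apply Lemma~\ref{lem:block}(ii) to each monomial with
$|\bk|<j$. By \eqref{eq:tempered}, the error in that lemma is at most
$C(1+|\bk|)^C\tau_j^{-r}$. The polynomials $\pi_{\nu,\bk}$ are uniformly
Lipschitz on $[0,1]^m$, and
\[
|\tau_{j-k}^{-1}-\tau_j^{-1}|\le\frac{A(1+k)^A}{\tau_j}\sum_{j-k<i\le j}\Big|\log\frac{\tau_i}{\tau_{i-1}}\Big|\;.
\]
We may thus replace every argument of $\pi_{\nu,\bk}$ by $\tau_j^{-1}$, with a
total error bounded by the right-hand side of \eqref{eq:bias}. Adding the terms
$c_{\nu,\bk}\pi_{\nu,\bk}(\tau_j^{-1},\dots,\tau_j^{-1})$ with $|\bk|\ge j$ costs
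$O(\varrho^j)$. The sum is now a fixed polynomial in $\tau_j^{-1}$, with bounded
coefficients and no constant term. Its terms of degree at least $r/2$ are
$O(\tau_j^{-r/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:mle}, it is enough to bound
$\|\sum_j\omega_j(s_j-s_\star)-M_T\|_2$. Insert \eqref{eq:expansion} and center
each series. Since $|\omega_j|\le A\tau_j$, the remainders and, by
\eqref{eq:bias}, the expectations contribute at most
\[
C\bigg\{\sum_j\tau_j^{1-r/2}+\cV+\sum_{1\le k<r/2}\Big|\sum_j\omega_j\tau_j^{-k}\Big|\bigg\}\;.
\]

Consider next a series of degree $m\ge2$. By \eqref{eq:monomial}, the variable
$\omega_je_j^{\nu,\bk}$ has $\mathrm L_4$-norm at most $C(1+|\bk|)^C$. It depends
only on the blocks $j-|\bk|,\dots,j$. By \eqref{eq:davydov}, the sum over $j$ of
these variables has variance at most $C(1+|\bk|)^CN$. By Minkowski's inequality,
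the centered part of $\sum_j\omega_jZ_j^{(m)}$ has $\mathrm L_2$-norm at most
$C\sqrt N$.

It remains to treat $m=1$. Set
$W_j\eqdef\tau_j^{-1}\sum_{k\ge0}\omega_{j+k}\Gamma^k$, so that $|W_j|\le C$ by
\eqref{eq:tempered}. Set also
$\zeta_t\eqdef\Phi_t^{a(t),b(t)}(\theta_\star)-\Phi_t^{\infty,\infty}(\theta_\star)$.
Then
\[
\sum_j\omega_j\big(Z_j^{(1)}-\E Z_j^{(1)}\big)-M_T
=\sum_jW_j\sum_{t\in B_j}(\zeta_t-\E\zeta_t)
+\sum_j\big(W_j-(I-\Gamma)^{-1}\big)\sum_{t\in B_j}\xi_t\;.
\]
The covariance of $\zeta_t$ and $\zeta_{t'}$ is bounded by
$C\min(\varrho^{|t-t'|},\varrho^{a(t)\wedge b(t)})$. Hence the first sum has
$\mathrm L_2$-norm at most $C\sqrt N$. By Lemma~\ref{lem:cum}, the norm of the
second sum is at most
\[
C\Big(\sum_j\tau_j\big|W_j-(I-\Gamma)^{-1}\big|^2\Big)^{1/2}
\le C\sum_{k\ge0}\rho^k\Big(\sum_{j=1}^N\frac{(\omega_{j+k}-\tau_j)^2}{\tau_j}\Big)^{1/2}\;.
\]
By \eqref{eq:tempered}, with the convention $0/0=0$,
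\[
\frac{|\omega_{j+k}-\tau_j|}{\sqrt{\tau_j}}\le C(1+k)^{A/2}
\bigg(\frac{|\omega_{j+k}-\tau_{j+k}|}{\sqrt{\tau_{j+k}}}
+\big|\sqrt{\tau_{j+k}}-\sqrt{\tau_j}\big|\bigg)\;.
\]
The two terms in parentheses have $\ell^2$-norms in $j$ at most $\sqrt\cW$ and
$k\sqrt\cE$. The second sum therefore has norm at most $C\sqrt{\cW+\cE}$.
\end{proof}

\subsection{Proof of the upper bounds}
\label{sec:upper}

\begin{proof}[Proof of Theorems~\ref{th:horizon}(ii) and~\ref{th:anytime}(ii)]
The loss never exceeds $L^2T^2$, so we may assume that $T$ is large. Consider the
designs of Section~\ref{sec:designs}, and let $K$ be the scale of the last
completed calibration stage.

We first check the condition on the lengths in \eqref{eq:tempered}. In the known
horizon design, $\tau_j=j$ for $1\le j\le K$. Afterwards $\tau_j\ge K$, and the
increments of $\sqrt{\tau_j}$ are $O(\sqrt K)$. Hence
$\tau_i\le C(1+|i-j|)^3\tau_j$. In the sequential design, the blocks at scale
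$K'$ have lengths at least $K'$ and increments $O(K')$, and there are at least
$K'$ of them. If blocks $j$ and $i$ have scales $K'$ and $K''$, it follows that
$K''\le2K'+2|i-j|$. Hence $\tau_i\le C(1+|i-j|)^2\tau_j$.

In both designs, for every real $k\in[1,r/2]$,
\begin{equation}\label{eq:powersum}
\sum_{j=1}^N\tau_j^{1-k}\le CK^{r-k}\;.
\end{equation}
Indeed, the initial blocks of the known horizon design contribute at most $K$.
Each scale $K'$ has $O(K'^{\,r-1})$ blocks of length at least $K'$, and the
scales used in the sequential design are powers of two not exceeding $2K$.

By \eqref{eq:powersum}, the right-hand sides in \eqref{eq:vandermonde} are
bounded, and so are the $w_i$. Thus $|\omega_j|\le C\tau_j$ and
$\cW\le CnK=CK^r$. The system \eqref{eq:vandermonde} states exactly that
$\sum_j\omega_j=T$ and that $\sum_j\omega_j\tau_j^{-k}=0$ for all integers
$1\le k<r/2$. Taking $k=1$ and $k=r/2$ in \eqref{eq:powersum} gives
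$N\le CK^{r-1}$ and $\sum_j\tau_j^{1-r/2}\le CK^{r/2}$. Each scale consists of a
bounded number of monotone stretches, so $\cV\le C\log^2K$. Finally,
$\cE\le CnK=CK^r$ in the known horizon design, and
$\cE\le\tau_N+CK\log K\le CK^r$ in the sequential design.

By Proposition~\ref{prop:upper}, the loss is at most $CK^r$. In the first design,
$K^{3r-2}\le T$. In the second, all the blocks at scale $K/2$ have been
processed, so that $K^{2r-1}\le CT_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rmse}]
The sequence $\{\xi_t\}$ is centered and stationary, with geometrically decaying
covariances. Hence $\E|\nabla\bar\theta(s_\star)M_T|^2=vT+O(1)$ for some
$v\ge0$. Lemma~\ref{lem:mle} gives
$\|\widehat\theta_T-\theta_\star\|_2=\sqrt{v/T}+O(1/T)$. The result follows from
Theorem~\ref{th:horizon}(ii) and the triangle inequality.
\end{proof}

\subsection{Proof of the lower bounds}
\label{sec:lower}

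In this section the design is arbitrary, and constants depend only on $r$. Two
instances with linear recursions force the weights to be close to the block
lengths, and these lengths to vary slowly. A third instance has a nonnegative
perturbation of the M-step at a scale $\delta$, and limits the number of long
blocks.

\subsubsection{The instances}

Let $\Theta=[-1/2,1/2]$ and $\theta_0=0$. The hidden states are $\pm1$, and
$m_\theta(x,x')=(1+h\theta x')/2$ with $h\in\{0,1\}$. Under the model, an
observation $y=(y^1,y^2)$ is independent of the states and has independent
components. The first is the sum of three independent signs with mean $\theta$.
The second is a sign with mean $\tanh F(\theta)$. With the binomial coefficients
included in the reference measure, this is an exponential family with
\begin{gather*}
S(x,x',y)=(hx'+y^1,\;y^2)\;,\qquad
\psi(\theta)=(\operatorname{artanh}\theta,\;F(\theta))\;,\\
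\phi(\theta)=\frac{h+3}2\log(1-\theta^2)-\log\cosh F(\theta)+\text{constant}\;.
\end{gather*}
The data are $Y_t=(\eta_t,1)$, where the $\eta_t$ are independent symmetric
signs. Denote by $\bar\eta_j$ their mean over $B_j$ and by $\bar\eta$ their mean
over $\{1,\dots,T\}$. Whatever $\chi$ is,
\[
s_j=(h\theta_{j-1}+\bar\eta_j,\;1)\;,\qquad\mapS(\theta)=(h\theta,\;1)\;.
\]
Since $\sum_j\omega_j=T$, the second coordinate of $\Sigma$ is $1$. Denote its
first coordinate by $\Sigma^1$.

Let $\M_0$ and $\M_1$ be the instances with $F=0$ and with $h=0$ and $h=1$
respectively. Let $\M_{1,\delta}$ be the instance with $h=1$ and
\[
F(\theta)=\delta^{r+1}\Big(\frac\theta\delta-\arctan\frac\theta\delta\Big)\;,\qquad
F'(\theta)=\delta^r\frac{\theta^2}{\delta^2+\theta^2}\;.
\]
The derivatives of $F$ up to order $r+1$ are bounded uniformly in
$\delta\in(0,1]$. For $s=(s^1,s^2)$, the derivative of
$\phi+\langle s,\psi\rangle$, multiplied by $1-\theta^2$, equals
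\begin{equation}\label{eq:score}
s^1-(h+3)\theta+(1-\theta^2)F'(\theta)\big(s^2-\tanh F(\theta)\big)\;.
\end{equation}
Since $F''=O(\delta^{r-1})$, there exists $\delta_0\le1/4$ such that the last
term is $1$-Lipschitz in $\theta$ whenever $\delta\le\delta_0$ and $|s^2|\le2$.
Then \eqref{eq:score} has slope at most $-2$, and H5(a) follows from the implicit
function theorem, uniformly in $\delta\le\delta_0$.

Let $f(\theta)$ be the last term of \eqref{eq:score} when $s^2=1$. It vanishes in
$\M_0$ and $\M_1$. In $\M_{1,\delta}$,
\begin{equation}\label{eq:f}
\tfrac14\delta^{r-2}\min(\theta^2,\delta^2)\le f(\theta)
\le2\delta^{r-2}\min(\theta^2,\delta^2)\le\min(|\theta|,\tfrac18)\;.
\end{equation}
Hence, if $h=1$, $s^2=1$ and $|s^1|\le7/4$, the point $\theta=\bar\theta(s)$ is
interior to $\Theta$ and solves
\begin{equation}\label{eq:mstep}
4\theta=s^1+f(\theta)\;.
\end{equation}
In particular $|\mapR(\theta)|\le|\theta|/3$ if $h=1$, while $\mapR=0$ if $h=0$.
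All these instances therefore belong to $\cM_r(L)$, with $\theta_\star=0$, as
soon as $L\ge L_0(r)$. In each of them, the maximum likelihood estimator solves
\begin{equation}\label{eq:mleexample}
3\widehat\theta_T=\bar\eta+f(\widehat\theta_T)\;,\qquad\text{so that}\qquad
|\widehat\theta_T|\le|\bar\eta|/2\;,\quad f(\widehat\theta_T)\le\bar\eta^2/2\;.
\end{equation}

Let $h=1$. The first coordinate $x_j$ of $s_j$ satisfies $|x_j|\le3/2$. By
\eqref{eq:mstep}, $x_j=\frac14x_{j-1}+\frac14f(\theta_{j-1})+\bar\eta_j$, with
$x_0=0$. Define
\[
u_j\eqdef\frac34\sum_{k\ge0}4^{-k}\omega_{j+k}\;,\qquad
\Lambda\eqdef\sum_{j=1}^N(u_j-\tau_j)\bar\eta_j\;,\qquad
P\eqdef\sum_{j=1}^Nu_{j+1}f(\theta_j)\;,
\]
and note that $u_{N+1}=0$. Solving the recursion gives the exact identity
\begin{equation}\label{eq:identity}
3T\Sigma^1=4T\bar\eta+4\Lambda+P\;.
\end{equation}

We shall use the following consequence of the Paley--Zygmund inequality. A linear
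combination $Z$ of independent symmetric signs satisfies
$\E Z^4\le3(\E Z^2)^2$, and therefore
\begin{equation}\label{eq:pz}
\mathbb P\big(Z^2\ge\tfrac12\E Z^2\big)\ge\tfrac1{12}\;.
\end{equation}

\subsubsection{Constraints on a design with small loss}

Recall $\cW$ and $\cE$ from \eqref{eq:functionals}, and set
$\cW'\eqdef\sum_{j\le N}(u_j-\tau_j)^2/\tau_j=\E\Lambda^2$.

\begin{lemma}\label{lem:linear}
If the loss of a design is at most $D$ on $\M_0$ and on $\M_1$, then
\[
\min(\cW+\cW'+\cE,\;T^2)\le CD\;.
\]
In particular, $\tau_N\le CD$.
\end{lemma}

\begin{proof}
In both instances $\widehat\theta_T=\bar\eta/3\in[-1/3,1/3]$, and
$\widetilde\theta$ is the projection onto $\Theta$ of $\widehat\theta_T+Z/(3T)$.
Here $Z=\sum_j(\omega_j-\tau_j)\bar\eta_j$ in $\M_0$, and $Z=\Lambda$ in $\M_1$
by \eqref{eq:identity}. Thus
$T|\widetilde\theta-\widehat\theta_T|\ge\min(|Z|/3,T/6)$. By \eqref{eq:pz},
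$\min(\cW,T^2)\le CD$ and $\min(\cW',T^2)\le CD$.

Since $4u_j=3\omega_j+u_{j+1}$, we have, for $1\le j\le N$,
\[
\tau_{j+1}-\tau_j=4(u_j-\tau_j)-3(\omega_j-\tau_j)-(u_{j+1}-\tau_{j+1})\;.
\]
Together with
$(\sqrt{\tau_{j+1}}-\sqrt{\tau_j})^2\le(\tau_{j+1}-\tau_j)^2/(\tau_j+\tau_{j+1})$,
this gives $\cE\le C(\cW+\cW')$. The last claim holds because
$\tau_N\le\min(\cE,T^2)$.
\end{proof}

By Lemma~\ref{lem:linear}, there exists $c_0>0$ such that, if in addition
$D\le c_0T$, then
\begin{equation}\label{eq:small}
\cW+\cW'+\cE\le CD\le T\;.
\end{equation}

\begin{lemma}\label{lem:nonlinear}
Let $1\le D\le c_0T$ and $0<\delta\le\delta_0$. Assume that the loss of a design
is at most $D$ on $\M_0$, $\M_1$ and $\M_{1,\delta}$.
\begin{enumerate}[(i)]
\item We have
$\sum_{j=1}^N\min(\tau_j,\delta^{-2})\le C(\delta^{-r}\sqrt D+D)$.
\item If the weights are nonnegative, there exists $I\subset\{1,\dots,N\}$ such
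that $|I|\le C\delta^{-r}\sqrt D$ and $\sum_{j\notin I}\tau_j\le CD$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations refer to $\M_{1,\delta}$. We first bound $\E P$ from above. By
\eqref{eq:small}, $\sum_j|u_j|\le T+\sqrt{T\cW'}\le2T$, so that $|P|\le T/4$ by
\eqref{eq:f}. If $|\Lambda|\le T/4$, then \eqref{eq:identity} gives
$|\Sigma^1|\le7/4$, and \eqref{eq:mstep} gives $4\widetilde\theta\ge\Sigma^1$. In
this case, \eqref{eq:identity} and \eqref{eq:mleexample} yield
\[
P\le12T|\widetilde\theta-\widehat\theta_T|+4|\Lambda|+2T\bar\eta^2\;.
\]
If $|\Lambda|>T/4$, this inequality holds because $|P|\le T/4$. Taking
expectations,
\begin{equation}\label{eq:Pupper}
\E P\le C\sqrt D\;.
\end{equation}

We now bound the terms of $P$ from below. By \eqref{eq:mstep} and \eqref{eq:f},
$|\theta_j|\ge|\theta_{j-1}+\bar\eta_j|/5$. The variable $\bar\eta_j$ is
symmetric and independent of $\theta_{j-1}$. By \eqref{eq:pz}, it follows that
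$\theta_j^2\ge1/(50\tau_j)$ with probability at least $1/24$. Using \eqref{eq:f}
again,
\begin{equation}\label{eq:flower}
\tau_j\,\E f(\theta_j)\ge c\,\delta^r\min(\tau_j,\delta^{-2})\;.
\end{equation}
With the convention $0/0=0$, we have the elementary inequalities
\[
u_{j+1}\ge\frac{\tau_{j+1}}2-\frac{(u_{j+1}-\tau_{j+1})^2}{2\tau_{j+1}}\;,\qquad
\tau_{j+1}\ge\frac{\tau_j}2-\big(\sqrt{\tau_{j+1}}-\sqrt{\tau_j}\big)^2\;.
\]
By \eqref{eq:small}, there thus exist $q_j\ge0$ such that
\begin{equation}\label{eq:ulower}
u_{j+1}\ge\frac{\tau_j}4-q_j\;,\qquad\sum_{j=1}^Nq_j\le CD\;.
\end{equation}

\textit{(i)} Since $0\le f\le2\delta^r$, \eqref{eq:flower} and \eqref{eq:ulower}
give
\[
\E P\ge c\,\delta^r\sum_{j=1}^N\min(\tau_j,\delta^{-2})-C\delta^rD\;.
\]
The claim follows from \eqref{eq:Pupper}.

\textit{(ii)} Let $I\eqdef\{j\le N:u_{j+1}\ge\tau_j/8\}$. If $j\notin I$, then
$\tau_j\le8q_j$, so these blocks have total length at most $CD$. All the $u_j$
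are now nonnegative, and \eqref{eq:flower} gives $\E P\ge c\,\delta^r|I|$. The
bound on $|I|$ follows from \eqref{eq:Pupper}.
\end{proof}

\subsubsection{Proof of Theorems~\ref{th:horizon}(i), \ref{th:anytime}(i)
and~\ref{th:analytic}}

Let $\cM_\star\eqdef\{\M_0,\M_1,\M_{1,\delta_0}\}$, constructed with $r=2$. These
three instances are real analytic, and each satisfies H1--5 for every $r$ and a
suitable $L$. We treat three cases together:
\begin{enumerate}[(a)]
\item $\cM=\cM_r(L)$, and $\gamma\eqdef1-1/r$;
\item $\cM=\cM_\star$, and $\gamma\eqdef1$;
\item $\cM=\cM_\star$ with nonnegative weights, and $\gamma\eqdef1/2$.
\end{enumerate}

Let $D\ge1$ be such that $\cD(\cM)\le D$. We claim that there exists
$I\subset\{1,\dots,N\}$ with
\begin{equation}\label{eq:count}
|I|\le CD^\gamma\;,\qquad\sum_{j\notin I}\tau_j\le CD\;.
\end{equation}
If $D>c_0T$, take $I=\emptyset$. Otherwise, apply Lemma~\ref{lem:nonlinear} with
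$\delta=\delta_0D^{-1/(2r)}$ in case (a), and with $\delta=\delta_0$ in cases (b)
and (c). In cases (a) and (b), part (i) of the lemma gives
$\sum_j\min(\tau_j,\delta^{-2})\le CD$. The set
$I=\{j:\tau_j>\delta^{-2}\}$ then has at most $CD\delta^2\le CD^\gamma$ elements
and satisfies \eqref{eq:count}. In case (c), \eqref{eq:count} is part (ii) of the
lemma.

\emph{Known horizon.} Let $j\in I$, and let $j'$ be the first index after $j$
which is not in $I$; possibly $j'=N+1$. Then $j'-j\le|I|$ and $\tau_{j'}\le CD$.
By the Cauchy--Schwarz inequality and \eqref{eq:small},
\[
\sqrt{\tau_j}\le\sqrt{\tau_{j'}}+\sqrt{|I|\,\cE}\le C\sqrt{|I|\,D}\;.
\]
Summing the lengths of all the blocks,
\[
T\le CD+C|I|^2D\le CD^{1+2\gamma}\;.
\]
Take $D=\max(1,\cD(\cM))$. Lemma~\ref{lem:linear} gives
$1\le\tau_N\le C\cD(\cM)$, so that $D\le C\cD(\cM)$. Hence
$\cD(\cM)\ge cT^{1/(1+2\gamma)}$. The exponent is $r/(3r-2)$, $1/3$ and $1/2$ in
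cases (a), (b) and (c).

\emph{Sequential designs.} Take $D=\max(1,\cD_1(\cM),\dots,\cD_N(\cM))$. For each
$j\le N$, Lemma~\ref{lem:linear} applied to the design stopped after $j$ blocks
gives $\tau_j\le CD$. By \eqref{eq:count},
\[
T_N\le CD+C|I|\,D\le CD^{1+\gamma}\;.
\]
Thus $\max_{j\le N}\cD_j(\cM)\ge c_1T_N^{1/(1+\gamma)}$ for all $N$, with
$c_1>0$. Since $T_N$ increases to infinity, this implies
$\cD_N(\cM)\ge(c_1/2)\,T_N^{1/(1+\gamma)}$ for infinitely many $N$. The exponent
is $r/(2r-1)$, $1/2$ and $2/3$ in cases (a), (b) and (c). \qed

\begin{thebibliography}{99}

\bibitem{bns}
D.~Belomestny, A.~Naumov, and S.~Samsonov.
\newblock Lower bounds on inference complexity for Polyak--Ruppert averaged
stochastic gradient descent.
\newblock arXiv:2611.01155, 2026.

\bibitem{davydov}
Yu.~A. Davydov.
\newblock Convergence of distributions generated by stationary stochastic
processes.
\newblock {\em Theory Probab. Appl.}, 13(4):691--696, 1968.

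\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
\newblock Maximum likelihood from incomplete data via the EM algorithm.
\newblock {\em J. Roy. Statist. Soc. B}, 39(1):1--38, 1977.

\bibitem{ddb}
A.~Dieuleveut, A.~Durmus, and F.~Bach.
\newblock Bridging the gap between constant step size stochastic gradient descent
and Markov chains.
\newblock {\em Ann. Statist.}, 48(3):1348--1382, 2020.

\bibitem{gp}
S.~Gadat and F.~Panloup.
\newblock Optimal non-asymptotic bound of the Ruppert--Polyak averaging without
strong convexity.
\newblock arXiv:1709.03342, 2017.

\bibitem{lf}
S.~Le~Corff and G.~Fort.
\newblock Online Expectation Maximization based algorithms for inference in
Hidden Markov Models.
\newblock arXiv:1108.3968, 2011.

\bibitem{lfsupp}
S.~Le~Corff and G.~Fort.
\newblock Supplement paper to ``Online Expectation Maximization based algorithms
for inference in Hidden Markov Models''.
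\newblock arXiv:1108.4130, 2011.

\bibitem{root}
C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan.
\newblock ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single
algorithm.
\newblock In {\em Conference on Learning Theory}, 2022.

\bibitem{mb}
E.~Moulines and F.~Bach.
\newblock Non-asymptotic analysis of stochastic approximation algorithms for
machine learning.
\newblock In {\em Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{pj}
B.~T. Polyak and A.~B. Juditsky.
\newblock Acceleration of stochastic approximation by averaging.
\newblock {\em SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem{sgo}
W.~R. Schucany, H.~L. Gray, and D.~B. Owen.
\newblock On bias reduction in estimation.
\newblock {\em J. Amer. Statist. Assoc.}, 66:524--533, 1971.

\bibitem{rr}
M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov.
\newblock Nonasymptotic analysis of stochastic gradient descent with the
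Richardson--Romberg extrapolation.
\newblock arXiv:2410.05106, 2024.

\end{thebibliography}

\end{document}
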